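\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{Le}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[theorem]{Remark}

\begin{document}

\title{\Large\bf Inference for incomplete high-dimensional split-plot designs:\\ minimax bounds for every pattern and a square-root law}
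\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dropout, unequal cluster sizes and missing values make the dimension vary between subjects of the same group. We determine when inference based on quadratic forms remains possible in such Gaussian split-plot designs, for arbitrary covariance matrices, hypotheses, dimensions and numbers of groups. To every observation pattern we attach the value $\kappa$ of a semidefinite program. Up to a factor of two, $\kappa$ is the minimax risk, among all estimators, for the trace that centres the test statistic. With three complete subjects per group, the detection boundary is of order $\sqrt{1+\kappa}$ null standard deviations. With a growing number of complete subjects, the oracle test that knows the covariance matrices can be reproduced uniformly if and only if $\kappa\to0$.

Across patterns a square-root law holds. If each group of size $n_i$ contains at least of the order of $\sqrt{n_i}$ complete subjects, an explicit test keeps its level in finite samples and attains the oracle detection rate for every pattern. It has the full oracle power when the contributions of single subjects are negligible. With fewer complete subjects and a generic pattern, every level $\alpha$ test is asymptotically powerless against some alternatives that the oracle detects with probability tending to one.
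\end{abstract}

\noindent\textbf{Keywords:} High-dimensional data, split-plot designs, missing values, quadratic forms, minimax bounds, exact tests.

\section{Motivation and Introduction}\label{int}

Few repeated measures trials end with complete data. Patients leave a study or miss visits, sensors fail, and litters differ in size. If many variables are recorded at many occasions, the complete subjects may be a small minority, and each of the others may have an observation pattern of its own.

For complete data there is a theory that needs no relation between dimension and sample size. \citet{PEB} and \citet{SP18} standardize a quadratic form in the group means by estimated traces and allow general linear hypotheses. For two samples, \citet{WX} calibrate the statistic of \citet{CQ} under arbitrary covariance matrices, and \citet{Wang} studies exact rotation and sign tests. \citet{SP22} let the dimension differ between groups. They name two extensions as open: different dimensions within a group, and missing values. In both they identify the estimation of the traces as the obstacle.

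Less is known for incomplete data. \citet{AKP} develop rank-based bootstrap tests for incomplete factorial designs. In high dimension, \citet{Yin} treats one sample. \citet{Yadav} treats the equality of two mean vectors without normality, under mixing conditions and with dimension proportional to sample size. These two hypotheses can be handled one coordinate at a time. Main effects, trends and interactions cannot, because they couple occasions at which different subjects were observed. The leave-out estimators of \citet{KSS} and \citet{KMWZ} cover general quadratic forms in regression under sufficient conditions on the design. Minimax results under missingness exist for other targets, such as covariance matrices \citep{CZ} or the hypothesis that data are missing completely at random \citep{BB}. We know of no result that says for which patterns the approach of \citet{SP22} can be extended.

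We answer this question for normal data. One number $\kappa$, computed from the pattern alone, determines how well the centring trace can be estimated and which effects can be detected (Theorems~\ref{trace} and~\ref{test}). For some ordinary dropout patterns, no estimator of the trace is accurate enough, even if half of the subjects are complete. We therefore construct an exact test that uses no trace estimator. It works for every pattern once the number of complete subjects is of the order of the square root of the group size, and no test can lower this order (Theorem~\ref{root}).

Several tools are borrowed. Optimizing over quadratic unbiased estimators goes back to \citet{Rao}. Inference from independent subsample estimates is due to \citet{IM} and, with sign changes, to \citet{CRS}. Our subsample estimates are augmented in the manner of \citet{RRZ}. What is new is the proof that quadratic estimators are essentially optimal among all procedures for every pattern, the resulting characterizations, and the square-root law.

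Section~\ref{mod} introduces the model. Section~\ref{Test} contains the results, and Section~\ref{ex} applies them to common patterns and hypotheses. A short conclusion follows. The proofs are given in the appendix.

\section{Statistical Model and Hypotheses}\label{mod}

There are $a$ groups and $S$ measurement occasions, each of which belongs to one group. At occasion $s$ a vector of dimension $q_s\ge1$ is recorded. The dimensions of the occasions of group $i$ add up to $d_i$, and $D=\sum_i d_i$. Group $i$ has $n_i$ subjects, mean vector $\mu_i\in\R^{d_i}$ and a positive definite covariance matrix $\Sigma_i$. Let $N=\sum_i n_i$, let $\mu\in\R^D$ be the pooled mean vector, and put $\Sigma=\bigoplus_i\Sigma_i$.

Subject $j$ belongs to group $i(j)$ and is observed on a nonempty set $O_j$ of occasions of that group. It is convenient to write the model as
\[
X_1,\dots,X_N\stackrel{i.i.d.}{\sim}\cN_D(\mu,\Sigma),\qquad\text{where only } X_{js}\in\R^{q_s},\ s\in O_j,\text{ is observed.}
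\]
The \emph{pattern} $(O_j)_j$ is fixed. Patterns that are independent of the measurements are covered by conditioning. Occasion $s$ is observed on $N_s\ge1$ subjects, and $N_*=\min_sN_s$. A subject is \emph{complete} if it is observed at all occasions of its group. Group $i$ has $m_i$ complete subjects, and we put
\[
m=\min_i m_i,\qquad \gamma=\max_i\frac{n_i}{m_i^2}.
\]
The model of \citet{SP22} is the case $m_i=n_i$.

Two kinds of patterns play a special role. A pattern is \emph{nested} if, within each group, the sets $O_j$ are totally ordered by inclusion. This describes dropout and observation vectors of different lengths. For the second kind, let $\delta_j\in\{0,1\}^S$ be the indicator of $O_j$. A group is \emph{generic} if the following holds for each of its incomplete subjects $j$: restricted to the occasions of the group that $j$ misses, the vector $\one$ and the vectors $\delta_k$ of the other incomplete subjects of the group are linearly independent. Scattered missing values at many occasions produce generic groups, see Lemma~\ref{values}.

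We test $\mathcal H_0:T\mu=0$ at a fixed level $\alpha\in(0,1)$, where $T\ne0$ is a symmetric and idempotent matrix with blocks $T_{st}\in\R^{q_s\times q_t}$. Our upper bounds hold for all such $T$. Our lower bounds already hold for
\begin{equation}\label{Tc}
q_s\equiv q,\qquad T_c=cc^\top\otimes I_q,
\end{equation}
with $q$ large, where $c\in\R^S$ is any unit vector without zero entries. An example is the comparison of the time averages of two groups in $q$ endpoints.

A \emph{model} is a choice of $(q_s)_s$, $T$, $\mu$ and $\Sigma$. Estimators and tests may depend on the pattern, the dimensions and $T$, and may be randomized. In asymptotic statements everything may vary with $N$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\preceq$ for the Loewner order. The letter $C$ denotes absolute constants, and $C_\alpha$ denotes constants that depend only on $\alpha$.

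\section{Test statistics and their asymptotics}\label{Test}

Let $w_j=(\delta_{js}/N_s)_s\in\R^S$, and let $W_j$ be the diagonal $D\times D$ matrix that multiplies occasion $s$ by $w_{js}$. The vector of available-case means and its quadratic form are
\[
\overline X=\sum_jW_jX_j,\qquad Q_N=\overline X^\top T\overline X.
\]
For complete data this is, up to the factor $N$, the statistic of \citet{SP22}. Put
\[
\theta=T\mu,\qquad V=\Cov(\overline X),\qquad C_j=TW_j\Sigma W_jT,\qquad M=TVT=\sum_jC_j.
\]
Then $\E Q_N=\|\theta\|^2+\tr M$ and $\Var Q_N=2\|M\|^2+4\theta^\top M\theta$.

Our benchmark is the \emph{oracle test} $\varphi^\circ=\ind\{Q_N>c^\circ\}$, where $c^\circ$ is the true null quantile of order $1-\alpha$. We measure effects on the scale of the null standard deviation of $Q_N$, by
\[
\Delta=\|\theta\|^2/\|M\|.
\]
By Chebyshev's inequality, the power of $\varphi^\circ$ tends to one as $\Delta\to\infty$, uniformly over all patterns and models.

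To imitate $\varphi^\circ$ one has to estimate $\tr M$ with an error that is small compared with the standard deviation of $Q_N$. In high dimension this asks for much more than ratio consistency. Consider arrays $B=(B_{jk})_{j,k\le N}$ of $S\times S$ matrices such that $B_{jk}=B_{kj}^\top$ vanishes outside $O_j\times O_k$. Each array defines a statistic
\[
A_B=\sum_{j,k}\sum_{s,t}B_{jk}(s,t)\,X_{js}^\top T_{st}X_{kt}.
\]
Let $K=\sum_jw_jw_j^\top$, and let $\cB$ be the set of arrays for which there are $r_j\in\R^S$ with
\[
\sum_kB_{jk}=r_j\one^\top\ \text{ for all } j,\qquad\sum_jr_j=0,\qquad\sum_jB_{jj}=K.
\]
These conditions make $A_B$ unbiased for $\tr M$ and invariant under shifts of $\mu$ by elements of the kernel of $T$. With $F_B(Z)=\sum_{j,k}\langle B_{jk},Z\rangle^2$, define
\begin{equation}\label{kappa}
\kappa=\min\big\{x\ge0:\ \text{some }B\in\cB\text{ satisfies }F_B(Z)\le x\tr(KZKZ^\top)\text{ for all }Z\in\R^{S\times S}\big\},
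\end{equation}
and $\kappa=\infty$ if there is no such $x$. By a Schur complement, \eqref{kappa} is a semidefinite program. It involves only the pattern. The constraint implies $\sum_{j,k}\|B_{jk}\|^2\le x\tr^2(K)$, so a finite minimum is attained. We denote a minimizer by $B^*$.

\begin{theorem}\label{trace}
For every pattern,
\[
\frac\kappa2\ \le\ \inf_A\ \sup\ \frac{\E(A-\tr M)^2}{\Var Q_N}\ \le\ \kappa,
\]
where the infimum runs over all estimators and the supremum over all models. If $\kappa<\infty$, the unbiased estimator $A_{B^*}$ satisfies the upper bound.
\end{theorem}

The same number governs all tests, whether or not they are based on $Q_N$. Let
\[
\pi(x)=\sup_\varphi\ \inf_{\Delta\ge x}\E\varphi,
\]
where $\varphi$ runs over the tests that have level $\alpha$ in every null model, and the infimum runs over all models with $\Delta\ge x$.

\begin{theorem}\label{test}\leavevmode
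\begin{itemize}
\item[a)] For every pattern with $m\ge3$ and every $x>0$,
\[
1-C_\alpha\Big(\frac{\sqrt{1+\kappa}}{x}\Big)^{1/2}\ \le\ \pi(x)\ \le\ \alpha+\frac{x}{\sqrt{1+\kappa}}.
\]
\item[b)] Consider any sequence of patterns with $m\to\infty$. Tests $\varphi$ with $\Prob(\varphi\ne\varphi^\circ)\to0$, uniformly over all models, exist if and only if $\kappa\to0$.
\end{itemize}
The upper bound in a) and the necessity in b) hold without a condition on $m$.
\end{theorem}

Thus the detection boundary is $\Delta\asymp\sqrt{1+\kappa}$. The next lemma evaluates $\kappa$.

\begin{Le}\label{values}\leavevmode
\begin{itemize}
\item[a)] Let the pattern be nested with $m\ge2$, and let $N_{i,1}<N_{i,2}<\dots$ be the distinct values of $N_s$ in group $i$. Then
\[
\max_{i,l}\frac{l}{N_{i,l}}\ \le\ \kappa\ \le\ \max_{i,l}\frac{l}{N_{i,l}-1}\ \le\ 1.
\]
\item[b)] Every pattern with $m\ge2$ satisfies $\kappa\le C(1+\gamma)$.
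\item[c)] If group $i$ is generic, then $1+\kappa\ge n_i/(144\,m_i^2)$. In particular, $\kappa=\infty$ if $m_i=0$.
\item[d)] Suppose a group consists of at least one complete subject and $n$ further subjects, who miss each of its $S_i$ occasions independently with a fixed probability $p\in(0,1)$. If $n\to\infty$ and $pS_i\ge2n$, the group is generic with probability tending to one.
\end{itemize}
\end{Le}

We now construct an exact test, which needs neither a trace estimator nor a solution of \eqref{kappa}. Independently of the data, divide the subjects into blocks $I_1,\dots,I_L$. Put $\chi_{jb}=1/L-\ind\{j\in I_b\}$ and
\begin{equation}\label{block}
Y_b=L\,T\Big(\sum_{j\in I_b}W_jX_j+\sum_{j=1}^N\chi_{jb}W_jR_{jb}\Big).
\end{equation}
Here $R_{jb}$ is, at each occasion in $O_j$, an average of observations from block $b$. Hence $Y_b$ uses only block $b$, and it has mean $\theta$ because $\sum_jW_j=I_D$. We use three schemes.
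\begin{itemize}
\item[(A)] \emph{Any pattern, $L\le m$.} In each group, spread the complete subjects over the blocks as evenly as possible. Assign all other subjects independently and uniformly. Let $R_{jb}$ be the mean of the complete subjects of group $i(j)$ in block $b$.
\item[(B)] \emph{Nested patterns, $L\le m$.} In each group, sort the subjects by decreasing $O_j$ and cut the list into rows of length $L$. The last row may be shorter. Assign each row to the blocks by an independent uniform cyclic shift. For $j$ in row $t$, let $R_{jb}$ be the mean of the members of block $b$ in the first $\max(t-1,\lfloor m/L\rfloor)$ rows of its group.
\item[(C)] \emph{No complete subjects required.} Assign all subjects independently and uniformly, conditionally on the event that every occasion $s$ is observed at least $N_s/(2L)$ times in every block. Let $R_{jb}$ be the vector of available-case means of block $b$. Then $Y_b$ is $T$ times this vector.
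\end{itemize}
For $e\in\{-1,1\}^L$ define
\[
U(e)=\frac1{L^2}\sum_{b\ne b'}e_be_{b'}Y_b^\top Y_{b'},\qquad
\varphi_L=\ind\Big\{\#\{e:U(e)\ge U(\one)\}\le\alpha2^L\Big\}.
\]

\begin{Le}\label{exact}
Under $\mathcal H_0$, $\E\varphi_L=2^{1-L}\lfloor2^{L-1}\alpha\rfloor$ in every model and for each scheme. The bound $\E\varphi_L\le\alpha$ remains true if the $X_j-\mu$ are independent and centrally symmetric, with arbitrary subject-specific distributions.
\end{Le}

To compare $\varphi_L$ with the oracle beyond rates, we use
\[
\eta=\sum_j\|C_j\|^2\big/\|M\|^2\in(0,1].
\]
This is the share of the null variance of $Q_N$ that comes from products of a subject with itself. For complete data, $\eta\le1/\min_in_i$. The condition $\eta\to0$ is the analogue of Assumption~3 of \citet{WX}. Section~\ref{ex} gives sufficient conditions for it.

\begin{theorem}[Square-root law]\label{root}\leavevmode
\begin{itemize}
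\item[a)] Use scheme (A) with $2^{2-L}\le\alpha$. For every pattern and every model,
\[
\E\varphi_L\ \ge\ 1-C_\alpha\frac{\sqrt{1+\gamma}}{\Delta}.
\]
\item[b)] Use scheme (A) with $L\to\infty$ and $L/m\to0$, and let $\min_im_i/\sqrt{n_i}$ be bounded away from zero. For all sequences of patterns, dimensions, hypotheses and covariance matrices with $\eta\to0$,
\begin{equation}\label{equiv}
\sup_\mu\Prob(\varphi_L\ne\varphi^\circ)\to0.
\end{equation}
\item[c)] Let group 1 be generic, with $n_1\to\infty$ and $m_1/\sqrt{n_1}\to0$. For any choice of the vectors $c$ in \eqref{Tc} there are dimensions $q$ and sequences $\eta_N\to0$ and $x_N\to\infty$ such that, for $T=T_c$, all tests satisfy
\[
\inf_{\eta\le\eta_N,\ \Delta\ge x_N}\E\varphi\ \le\ \sup_{\eta\le\eta_N,\ \Delta=0}\E\varphi+o(1).
\]
For $\varphi^\circ$, which uses $\Sigma$, the infimum tends to one and the supremum equals $\alpha$.
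\end{itemize}
\end{theorem}

If all groups are generic, the rate in a) is optimal, by Theorem~\ref{test}\,a) and Lemma~\ref{values}\,c). To go below the square root one must restrict the pattern or the model. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $V$, and put
\[
\omega=\Big(\sum_{l\le\rk T}\lambda_l^2\Big)^{1/2}\Big/\|M\|.
\]
This number is large only if $T$ removes most of the dominant variation of $\overline X$.

\begin{theorem}\label{below}
Let $L\to\infty$ and $\eta\to0$. Then \eqref{equiv} holds
\begin{itemize}
\item[a)] for scheme (B) and all nested patterns, if $L^7/m\to0$;
\item[b)] for scheme (C) and all patterns, if $L\log(SL)+L^2\omega=o(N_*)$.
\end{itemize}
\end{theorem}

\begin{re}\label{rem}\leavevmode
\begin{itemize}
\item[1)] Theorem~\ref{root}\,a), b) and Theorem~\ref{below}\,a) place no restriction on $a$, $S$, the $d_i$ or the ratios $n_i/N$. None of the results needs the condition on the leading eigenvalue of $M$ under which the tests of \citet{SP22} are justified.
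\item[2)] The square-root law is caused by the rank of the hypothesis. If $\rk T=o(m)$, the oracle can be reproduced for every pattern. This is shown within the proof of Theorem~\ref{test}.
\item[3)] Theorem~\ref{test}\,b) concerns all covariance matrices, whereas \eqref{equiv} concerns those with $\eta\to0$. This is why \eqref{equiv} can hold although $\kappa$ does not tend to zero. The level of $\varphi_L$ and Theorem~\ref{root}\,a) do not depend on $\eta$.
\end{itemize}
\end{re}

\section{Examples}\label{ex}

\emph{Complete data.} With $n_{\min}=\min_in_i\ge2$, Lemma~\ref{values}\,a) gives $1/n_{\min}\le\kappa\le1/(n_{\min}-1)$. The requirement $n_{\min}\to\infty$ in the frameworks of \citet{SP22} is therefore exactly the condition $\kappa\to0$.

\smallskip\noindent
\emph{Different dimensions within groups.} If the vectors in each group have only $o(m)$ different lengths, then $\kappa\to0$, and estimated traces reproduce the oracle. Suppose instead that half of the subjects of a group are complete and the others have pairwise different lengths. Then $\kappa>1/2$ for every sample size, so no estimator of $\tr M$ has a uniformly negligible error. Still, $\kappa\le1$, so the oracle rate is attainable. Scheme (B) gives the oracle power for $\eta\to0$, however slowly $m$ grows.

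\smallskip\noindent
\emph{Scattered missing values.} Take one group as in Lemma~\ref{values}\,d), where $p$ may be as small as one percent, with $m\ge3$ complete subjects. With probability tending to one, the detection boundary is $\Delta\asymp1+\sqrt N/m$.

\smallskip\noindent
\emph{Equality of mean vectors.} Let $d_i\equiv d$, $a\ge2$ and $T=(I_a-\one\one^\top/a)\otimes I_d$. Then $\|M\|\ge(1-1/a)\|V\|$, so $\omega\le2$. Let $N_{st}$ be the number of subjects observed at both occasions $s$ and $t$ of a group. We have $\|C_j\|=(1-1/a)\|W_j\Sigma W_j\|$ and $\sum_j\|W_j\Sigma W_j\|^2=\sum_{s,t}\|V_{st}\|^2/N_{st}$, so $\eta\le1/\min N_{st}$. If this minimum diverges and $\log S=o(N_*)$, scheme (C) with slowly growing $L$ has the oracle power for arbitrary covariance matrices.

\smallskip\noindent
\emph{Moderate condition numbers.} If all $\Sigma_i$ have condition number at most $\varkappa$, then $W_j\Sigma W_j\preceq(\varkappa/N_*)V$. Hence $\eta\le\varkappa/N_*$ for every pattern and every hypothesis.

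\section{Conclusion}

We have characterized the observation patterns for which trace-based inference in Gaussian split-plot designs can be free of conditions on the dimension and the covariance matrices. Where it cannot, an exact sign-change test still has the oracle rate, and for $\eta\to0$ the oracle power, provided that of the order of $\sqrt{n_i}$ subjects per group are followed completely. For arbitrary patterns this order is necessary, which makes it relevant for the planning of a trial.

The results have limits. The benchmark is the available-case quadratic form with known covariance matrices, and we do not claim that it is the best test when these are known. The lower bounds are worst-case statements, proved with ill-conditioned covariance matrices and a dimension $q$ that we have not quantified. The power results use normality, and missingness that depends on the measurements is not covered. The small sample power of the three schemes remains to be studied by simulation.

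\section{Appendix}

\subsection{Auxiliary results}

We use two published results.
\begin{itemize}
\item[(CW)] A nonzero polynomial $f$ of degree at most two in Gaussian variables satisfies $\Prob(|f|\le\eps\sqrt{\E f^2})\le C\sqrt\eps$ \citep{CW}.
\item[(P)] For i.i.d.\ random vectors of fixed dimension with finite second moments, the central limit theorem holds in total variation if some partial sum has a density. This is Prohorov's theorem, see \citet{BC}.
\end{itemize}

Let $\cE$ be the linear space of arrays with $\sum_kB_{jk}=r_j\one^\top$ for some vectors $r_j$. By symmetry, $\sum_jr_j=\ell(B)\one$ for a scalar $\ell(B)$. Put $K(B)=\sum_jB_{jj}$. Then $\cB=\{B\in\cE:\ell(B)=0,\ K(B)=K\}$. Since $\sum_jw_j=\one$, the array $B^Q=(w_jw_k^\top)_{j,k}$ of $Q_N$ lies in $\cE$, with $\ell(B^Q)=1$ and $K(B^Q)=K$.

Let $T_{\cdot s}$ be the block column of $T$ for occasion $s$, and let $\Xi_j$ be the matrix with rows $(T_{\cdot s}X_{js})^\top$, $s\le S$. Write $\Xi_j=\E\Xi_j+\sum_ug_{ju}\Gamma_u$ with independent standard normal $g_{ju}$. Then $(\E\Xi_j)^\top\one=\theta$ and $A_B=\sum_{j,k}\langle B_{jk},\Xi_j\Xi_k^\top\rangle$. For $B\in\cE$ this gives
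\begin{equation}\label{expand}
A_B=\ell(B)\|\theta\|^2+2\sum_{j,u}g_{ju}\,r_j^\top\Gamma_u\theta+\sum_{j,k,u,u'}g_{ju}g_{ku'}\langle B_{jk},\Gamma_u\Gamma_{u'}^\top\rangle.
\end{equation}
The last term has mean $\sum_u\langle K(B),\Gamma_u\Gamma_u^\top\rangle$ and variance
\[
v_\Gamma(B)=2\sum_{u,u'}F_B(\Gamma_u\Gamma_{u'}^\top).
\]
Moreover,
\begin{equation}\label{MG}
C_j=\sum_u\Gamma_u^\top w_jw_j^\top\Gamma_u,\qquad M=\sum_u\Gamma_u^\top K\Gamma_u,\qquad v_\Gamma(B^Q)=2\|M\|^2.
\end{equation}
These formulas define $v_\Gamma$, $M_\Gamma$ and $\eta_\Gamma$ for any finite family $\Gamma=(\Gamma_u)_u$ of $S\times q$ matrices. Applying \eqref{kappa} to each $Z=\Gamma_u\Gamma_{u'}^\top$ and summing gives
\begin{equation}\label{vbound}
v_\Gamma(B^*)\le2\kappa\|M_\Gamma\|^2.
\end{equation}

Call $\Gamma$ \emph{regular} if it spans $\R^{S\times q}$. In that case $v_\Gamma$ is positive definite on $\cE$. For $T=T_c$ we may, by an isometry, take $\Xi_j$ to have rows $c_sX_{js}^\top$. Every mean matrix and every regular family then describes a model, because covariances between different groups do not affect the observed data.

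We use two operations on families.
\begin{itemize}
\item \emph{Ridge.} Adding members can only increase $v_\Gamma$. Adding $\eps$ times the standard basis of $\R^{S\times q}$ makes a family regular, and all quantities are continuous in $\eps$.
\item \emph{Direct sum with weights $p_l>0$.} Multiply the $l$-th family by $p_l^{1/4}$ and place the families in disjoint sets of columns. Then $v_\Gamma$, $\|M_\Gamma\|^2$ and $\sum_j\|C_j\|^2$ add with weights $p_l$. A direct sum of regular families is regular.
\end{itemize}
For regular $\Gamma$ put
\[
\sigma_0^2=\inf_{B\in\cB}v_\Gamma(B),\qquad\sigma_1^2=\inf\{v_\Gamma(B):B\in\cE,\ \ell(B)=1,\ K(B)=0\},
\]
with $\inf\emptyset=\infty$. The map $B\mapsto B^Q-B$ exchanges the two sets, so
\begin{equation}\label{s01}
\sigma_1\ge\sigma_0-v_\Gamma(B^Q)^{1/2}.
\end{equation}

The first lemma provides a single covariance structure that is unfavourable for all quadratic estimators at once.

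\begin{Le}\label{dual}
For every $0<\kappa'<\kappa/2$ there is a regular family with $v_\Gamma(B^Q)=1$ and $\sigma_0^2>\kappa'$.
\end{Le}

\begin{proof}
Since $\kappa'$ can be increased slightly, it suffices to obtain $\sigma_0^2\ge\kappa'$. We may assume $\cB\ne\emptyset$. Put $f_\Gamma(B)=v_\Gamma(B)-\kappa'v_\Gamma(B^Q)$.

Fix $B\in\cB$. By \eqref{kappa} there are $Z$ and $\eps>0$ with $F_B(Z)>2\kappa'\|K_\eps^{1/2}ZK_\eps^{1/2}\|^2$, where $K_\eps=K+\eps I$. Take a singular value decomposition $K_\eps^{1/2}ZK_\eps^{1/2}=P_1\Lambda P_2^\top$ and put $\Gamma_u=K_\eps^{-1/2}P_u\Lambda^{1/2}$ for $u=1,2$. Then $\Gamma_1\Gamma_2^\top=Z$ and $M_\Gamma\preceq2\Lambda$. As $F_B(Z^\top)=F_B(Z)$,
\[
v_\Gamma(B)\ge4F_B(Z)>8\kappa'\|\Lambda\|^2\ge\kappa'v_\Gamma(B^Q).
\]
A small ridge gives a regular family with $f_\Gamma(B)>0$.

The compact sets $\{B\in\cB:f_\Gamma(B)\le0\}$, with $\Gamma$ regular, therefore have empty intersection. So do finitely many of them. The corresponding convex functions are nowhere all negative on $\cB$. By separation, some convex combination of them is nonnegative on $\cB$ \citep[Theorem~21.1]{Rock}. This combination is $f_\Gamma$ for a direct sum $\Gamma$. Finally, rescale $\Gamma$.
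\end{proof}

The second lemma shows that in high dimension other statistics need not carry additional information. Fix a regular family $\Gamma$. Let $\vartheta=(\psi,\tau)$, with $\psi\ge0$ and $\tau\in\R^{S\times S}$ positive definite. Let $\cN_\vartheta$ be the law of the Gaussian element $G$ of $\cE$ with
\[
\langle B,G\rangle\sim\cN\big(\ell(B)\psi+\langle K(B),\tau\rangle,\ v_\Gamma(B)\big)\qquad\text{for all }B\in\cE.
\]

\begin{Le}\label{limit}
Fix the pattern, $c$, $\Gamma$ and finitely many values of $\vartheta$. For large $\nu\in\N$ there are a dimension $q$, mixtures $\bar P_{\nu,\vartheta}$ of models with $T=T_c$, and a Markov kernel $\mathcal K_\nu$ not depending on $\vartheta$, with the following properties as $\nu\to\infty$.
\begin{itemize}
\item[a)] The total variation distance between $\bar P_{\nu,\vartheta}$ and $\mathcal K_\nu\cN_\vartheta$ tends to zero. With probability tending to one, the data that $\mathcal K_\nu$ generates from $G$ satisfy $Q_N=\sqrt\nu\tr M_\Gamma+\langle B^Q,G\rangle$.
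\item[b)] The models in $\bar P_{\nu,\vartheta}$ share the value of $\eta$ and the eigenvalues of $M$. They satisfy
\[
\|\theta\|^2=\psi,\quad\tr M=\sqrt\nu\tr M_\Gamma+\langle K,\tau\rangle,\quad\|M\|\to\|M_\Gamma\|,\quad\lambda_{\max}(M)\to0,\quad\eta\to\eta_\Gamma.
\]
\end{itemize}
\end{Le}

\begin{proof}
Build each $\Xi_j$ from independent blocks of columns. Take $\nu$ centred copies of the family $\nu^{-1/4}\Gamma$, followed by $\nu$ single columns distributed as $\nu^{-1/2}$ times a $\cN_S(\sqrt\psi\,\one/S,\tau)$ vector. Then $\|\theta\|^2=\psi$ and
\[
M=\nu^{-1/2}(I_\nu\otimes M_\Gamma)\oplus\nu^{-1}\langle K,\tau\rangle I_\nu.
\]
The $C_j$ decompose in the same way, so this model satisfies b).

Stack the observed rows of all $\Xi_j$ into a matrix $\Xi$, whose rows are indexed by the pairs $(j,s)$ with $s\in O_j$. Let $\Pi$ be the projection onto the orthogonal complement of $\{(x_s)_{(j,s)}:x\in\R^S,\ \one^\top x=0\}$. Arrays are symmetric matrices on this index set, and $\cE=\{B:B=\Pi B\Pi\}$. Put $G_\nu=\Pi\Xi\Xi^\top\Pi$, so that $A_B=\langle B,G_\nu\rangle$ for $B\in\cE$. By construction,
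\[
G_\nu=\nu^{-1/2}\sum_{l\le\nu}G^{(l)}+\nu^{-1}\sum_{l\le\nu}H^{(l)}
\]
for two independent i.i.d.\ sequences in $\cE$. Here $\Var\langle B,G^{(1)}\rangle=v_\Gamma(B)$ and $\E\langle B,H^{(1)}\rangle=\ell(B)\psi+\langle K(B),\tau\rangle$.

A sum of sufficiently many $G^{(l)}$ is the Gram matrix of a Gaussian matrix that is nondegenerate on the range of $\Pi$ and has at least $\rk\Pi$ columns. It therefore has a density on $\cE$, and (P) applies to the first sum. The second sum converges in probability to its mean. Since translation is continuous in $L^1$, the law of $G_\nu-\sqrt\nu\,\E G^{(1)}$ converges to $\cN_\vartheta$ in total variation.

Let $\mathcal O$ be a Haar distributed orthogonal $q\times q$ matrix, and let $\Upsilon$ have independent $\cN(0,\rho^2(I-\Pi))$ columns. Take both independent of each other and of $\Xi$. Define $\bar P_{\nu,\vartheta}$ as the law of $\Xi\mathcal O+\Upsilon$. Given $\mathcal O$ and $\Upsilon$, this is the model above, with the endpoints rotated and $\mu$ shifted by an element of the kernel of $T_c$. Thus b) holds for the mixture.

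As $\rho\to\infty$, the total variation distance between the laws of $\Xi\mathcal O+\Upsilon$ and $\Pi\Xi\mathcal O+\Upsilon$ tends to zero. Choose $\rho$ so that it is at most $1/\nu$ for each of the finitely many $\vartheta$. By Haar invariance, the latter law does not change if $\Pi\Xi$ is replaced by $G_\nu^{1/2}$ padded with zero columns. Let $\mathcal K_\nu$ apply this recipe to $G+\sqrt\nu\,\E G^{(1)}$ if this matrix is positive semidefinite, and return zero otherwise. This proves a).
\end{proof}

For a direction $h=(h_\psi,h_\tau)$ with $h_\tau$ symmetric, the Mahalanobis distance between $\cN_\vartheta$ and $\cN_{\vartheta+h}$ is
\[
|h|=\sup_{0\ne B\in\cE}|\ell(B)h_\psi+\langle K(B),h_\tau\rangle|\big/v_\Gamma(B)^{1/2}.
\]
Their total variation distance is at most $|h|/\sqrt{2\pi}$. For $\sigma>0$ we have:
\begin{align}
\sigma<\sigma_0\quad&\Longrightarrow\quad\text{there is $h$ with }\langle K,h_\tau\rangle=1\text{ and }|h|\le1/\sigma,\label{dir0}\\
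\sigma<\sigma_1\quad&\Longrightarrow\quad\text{there is $h$ with }h_\psi=1\text{ and }|h|\le1/\sigma.\label{dir1}
\end{align}
Indeed, if \eqref{dir0} failed, then $|\langle K,h_\tau\rangle|\le\sigma|h|$ for all $h$. The Hahn--Banach theorem would give $B\in\cE$ with $v_\Gamma(B)\le\sigma^2$ and $\ell(B)h_\psi+\langle K(B),h_\tau\rangle=\langle K,h_\tau\rangle$ for all $h$. This $B$ lies in $\cB$, which contradicts $\sigma<\sigma_0$. The proof of \eqref{dir1} is the same.

Apply Lemma~\ref{limit} to $(0,\tau)$ and $(0,\tau)+\psi h$, with $h$ from \eqref{dir1} and $\tau$ a large multiple of the identity. For every $\psi>0$ and $0<\sigma<\sigma_1$ we obtain a null mixture $\bar P_0$ and a mixture $\bar P_1$ with $\|\theta\|^2=\psi$ such that
\begin{equation}\label{tv}
\limsup_{\nu\to\infty}\ \sup_\varphi\big(\E_{\bar P_1}\varphi-\E_{\bar P_0}\varphi\big)\le\frac{\psi}{\sqrt{2\pi}\,\sigma}.
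\end{equation}

Finally, we recall the limit laws of \citet{SP22} and \citet{WX}. Let $\mathcal D$ be the set of nonincreasing nonnegative sequences $\beta$ with $\sum_l\beta_l^2\le1$. It is compact under coordinatewise convergence. Let $\Psi_\beta$ be the law of
\[
\sum_{l\ge1}\beta_l(g_l^2-1)+\Big(2-2\sum_{l\ge1}\beta_l^2\Big)^{1/2}g_0
\]
for independent standard normal $g_l$. The null law of $(Q_N-\tr M)/\|M\|$ is $\Psi_\beta$, where $\beta$ consists of the eigenvalues of $M/\|M\|$.

The law $\Psi_\beta$ has mean $0$, variance $2$ and higher cumulants $2^{p-1}(p-1)!\sum_l\beta_l^p$, and it is determined by its moments. The power sums with $p\ge3$ are continuous on $\mathcal D$, because $\beta_l\le l^{-1/2}$. Each $\Psi_\beta$ is continuous and its support is an interval. Hence its quantile $z(\beta)$ of order $1-\alpha$ is unique. By compactness, $z(\beta)$ is a uniformly continuous function of the sequence of power sums, in the product topology.

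\subsection{Proofs of Theorems \ref{trace} and \ref{test}}

\begin{proof}[Proof of Theorem \ref{trace}]
Let $\kappa<\infty$ and $B=B^*$. Unbiasedness follows from \eqref{expand} and \eqref{MG}. Fix an occasion $s$, with unit vector $\mathbf e_s$, and let $y\in\R^S$. The sum $y^\top r_j=\sum_ky^\top B_{jk}\mathbf e_s$ has at most $N_s$ nonzero terms, and $K_{ss}=1/N_s$. Therefore
\[
\sum_j(y^\top r_j)^2\le N_sF_B(y\mathbf e_s^\top)\le\kappa\,y^\top Ky.
\]
Taking $y=\Gamma_u\theta$ shows that the linear term in \eqref{expand} has variance at most $4\kappa\,\theta^\top M\theta$. It is uncorrelated with the quadratic term. With \eqref{vbound} we get $\Var A_{B^*}\le\kappa\Var Q_N$.

For the lower bound let $0<\kappa'<\kappa/2$. Take $\Gamma$ from Lemma~\ref{dual}, and $h$ from \eqref{dir0} with $\sigma^2=\kappa'$. For $t$ in a finite set, all $\vartheta_0+th$ are admissible parameters if $\vartheta_0$ is a large multiple of $(1,I)$. By Lemma~\ref{limit}\,b), $\tr M$ equals $t$ plus a known constant, and $\Var Q_N\to1$.

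Estimating $t$ from $\cN_{\vartheta_0+th}$ is a normal location problem with variance $|h|^{-2}\ge\kappa'$. Its Bayes risks under finitely supported priors have supremum at least $\kappa'$. For such a prior, estimators may be truncated to the convex hull of the support, so the loss is bounded. By Lemma~\ref{limit}\,a), each of these Bayes risks is a lower bound for the minimax risk in the theorem. Let $\kappa'\uparrow\kappa/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
\emph{Upper bound in a).} Normalize $v_\Gamma(B^Q)=1$, so that $\|M_\Gamma\|=1/\sqrt2$. By Lemma~\ref{dual} and \eqref{s01}, the supremum of $\sigma_1$ over regular families is at least $\sqrt{\kappa/2}-1$.

It is also at least $1$. To see this, take the family whose only member is $\mathbf e_s$. If $\ell(B)=1$, then $\sum_{j,k}B_{jk}(s,s)=1$, with at most $N_s^2$ nonzero terms. Hence $v_\Gamma(B)\ge2/N_s^2=v_\Gamma(B^Q)$. Now add a small ridge and rescale.

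We have $\max(1,\sqrt{\kappa/2}-1)\ge\sqrt{1+\kappa}/3$. Apply \eqref{tv} with $\psi>x/\sqrt2$, so that $\Delta\ge x$ for large $\nu$, and let $\psi\downarrow x/\sqrt2$. This gives $\pi(x)\le\alpha+3x/(2\sqrt{\pi(1+\kappa)})$, which implies the claim.

\smallskip
\emph{Estimators from complete subjects.} In each group take $m-1$ orthonormal contrasts of complete subjects. Stacking them over the groups gives independent vectors $Z_1,\dots,Z_{m-1}\sim\cN_D(0,\Sigma)$. The matrices
\[
\widehat M_l=\sum_jTW_jZ_lZ_l^\top W_jT
\]
are i.i.d.\ and positive semidefinite, with mean $M$. A nonnegative quadratic form $f$ in centred Gaussian variables with $\E f=1$ satisfies $\E f^p\le(2p-1)!!$, by Minkowski's inequality. It also satisfies $\Prob(f\le u)\le2\sqrt u$. This follows from $\E\exp(-tf)\le(1+2t)^{-1/2}$ with $t=1/(2u)$.

Let $\widehat F=\tr(\widehat M_1\widehat M_2)$, so that $\E\widehat F=\|M\|^2$. Apply the two inequalities first conditionally on $Z_2$, and then to $\tr(M\widehat M_2)$. This gives
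\begin{equation}\label{Fhat}
\E\widehat F^p\le((2p-1)!!)^2\|M\|^{2p},\qquad\Prob(\widehat F\le u^2\|M\|^2)\le4\sqrt u.
\end{equation}

\smallskip
\emph{Lower bound in a).} We may assume $\kappa<\infty$. Reject if $|Q_N-A_{B^*}|>c_\alpha((1+\kappa)\widehat F)^{1/2}$. By \eqref{expand},
\[
Q_N-A_{B^*}=\|\theta\|^2+\mathcal L+\mathcal Q.
\]
Here $\mathcal L$ is centred normal and vanishes under $\mathcal H_0$, and $\E\mathcal Q^2\le4(1+\kappa)\|M\|^2$ by \eqref{vbound}. The level is at most $4\sqrt u+4/(c_\alpha u)^2$. Choose $u$ and then $c_\alpha$ to make this at most $\alpha$.

Non-rejection implies $|\|\theta\|^2+\mathcal L|\le\mathcal R$, where $\mathcal R=|\mathcal Q|+c_\alpha((1+\kappa)\widehat F)^{1/2}$ and $\E\mathcal R\le C_\alpha\sqrt{1+\kappa}\,\|M\|$. Every centred normal density is at most $1/(4|y|)$ at the point $y$. Hence $\Prob(|\|\theta\|^2+\mathcal L|\le\eps\|\theta\|^2)\le\eps$ for $\eps\le1/2$. The probability of non-rejection is thus at most $\eps+C_\alpha\sqrt{1+\kappa}/(\eps\Delta)$. Optimize over $\eps$.

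\smallskip
\emph{Sufficiency in b).} For $p\ge2$, the variable $\tr(\widehat M_1\cdots\widehat M_p)$ has mean $\tr M^p$. With cyclic indices, its square is at most
\[
\prod_l\|\widehat M_l^{1/2}\widehat M_{l+1}^{1/2}\|^2=\prod_l\tr(\widehat M_l\widehat M_{l+1}).
\]
By H\"older's inequality, its second moment obeys the first bound in \eqref{Fhat}. Averaging over disjoint $p$-tuples gives estimators $\hat t_p$ with $(\hat t_p-\tr M^p)/\|M\|^p\to0$ in probability, uniformly over all models. Choose $\hat\beta$ from a countable dense subset of $\mathcal D$ so that it minimizes
\[
\sum_{p=3}^{m-1}2^{-p}\min\Big(1,\Big|\sum_l\beta_l^p-\hat t_p/\hat t_2^{\,p/2}\Big|\Big)
\]
up to $1/m$. The true $\beta$ makes this criterion tend to zero in probability, so the power sums of $\hat\beta$ are uniformly consistent. Hence $\hat t_2^{1/2}z(\hat\beta)=c^\circ-\tr M+o_P(\|M\|)$.

If $\kappa\to0$, Theorem~\ref{trace} shows that $\hat c=A_{B^*}+\hat t_2^{1/2}z(\hat\beta)$ satisfies $\hat c-c^\circ=o_P(\sqrt{\Var Q_N})$ uniformly. By (CW) applied to $Q_N-c^\circ$, the test $\ind\{Q_N>\hat c\}$ agrees with $\varphi^\circ$ with probability tending to one uniformly.

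For Remark~\ref{rem}\,2), replace $A_{B^*}$ by the mean of the $\tr\widehat M_l$. Its variance is at most $2\tr^2(M)/(m-1)\le2\rk(T)\|M\|^2/(m-1)$.

\smallskip
\emph{Necessity in b).} Fix $\sigma\in(0,1)$ and a pattern with $\kappa>2\sigma^2$. Lemma~\ref{dual} and \eqref{dir0} give $\Gamma$ and $h$ with $v_\Gamma(B^Q)=1$, $\langle K,h_\tau\rangle=\sigma$ and $|h|\le1$. Taking $B=B^Q$ in the definition of $|h|$ shows that $|h_\psi|\le2$. So $\vartheta_0=(2,\tau)$ and $\vartheta_1=\vartheta_0+h$ are admissible for large $\tau$.

By Lemma~\ref{limit}\,b), $c^\circ-\tr M$ converges to the normal quantile $z_{1-\alpha}$ in both mixtures. Consider the event
\[
E=\{z_{1-\alpha}<\langle B^Q,G\rangle-\langle K,\tau\rangle<z_{1-\alpha}+\sigma\}.
\]
In the limit $\nu\to\infty$, the oracle rejects on $E$ under $\vartheta_0$ and accepts on $E$ under $\vartheta_1$. For any test, the two probabilities of disagreeing with the oracle therefore add up, in the limit, to at least $\int_E\min(d\cN_{\vartheta_0},d\cN_{\vartheta_1})$.

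Now $\cN_{\vartheta_0}(E)$ is a positive number that depends only on $\alpha$ and $\sigma$. Under $\vartheta_0$, the log-likelihood ratio is $\cN(-|h|^2/2,|h|^2)$ with $|h|\le1$. So the integral has a positive lower bound that depends only on $\alpha$ and $\sigma$. Uniform agreement is thus impossible if $\limsup\kappa>0$.
\end{proof}

\subsection{Proofs for the exact test}

\begin{proof}[Proof of Lemma \ref{exact}]
Given the blocks, the $Y_b$ are independent and symmetric under $\mathcal H_0$. Their joint law is invariant under sign changes, which gives the level. In the normal model, $Y_b=T\sum_jD_jX_j$ with diagonal matrices $D_j$ that sum to $I_D$. Hence $Y_b$ has a density on the range of $T$. For $e'\ne\pm e$, the difference $U(e)-U(e')$ is a nonzero polynomial in the $Y_b$. So $U$ takes $2^{L-1}$ distinct values almost surely, and the rank of $U(\one)$ among them is uniform.
\end{proof}

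In the rest of this subsection we rescale so that $\|M\|=1$. By \eqref{block}, $Y_b/L=\theta/L+\xi_b+\zeta_b$ with
\[
\xi_b=\sum_{j\in I_b}TW_j(X_j-\mu),\qquad\zeta_b=\sum_j\chi_{jb}TW_j(R_{jb}-\mu).
\]
Given the blocks, the pairs $(\xi_b,\zeta_b)$ are independent and centred. Let $M_b=\sum_{j\in I_b}C_j$ and $\Lambda_b$ be the conditional covariance matrices of $\xi_b$ and $\zeta_b$. Put $\Lambda=\sum_b\Lambda_b$ and
\[
\eps_0=\E\sum_b\|M_b\|^2,\qquad\eps_1=\|\E\Lambda\|,\qquad\eps_2=\E\sum_{b\ne b'}\tr(\Lambda_b\Lambda_{b'}).
\]

\begin{Le}\label{power}\leavevmode
\begin{itemize}
\item[a)] If $2^{2-L}\le\alpha$, then $1-\E\varphi_L\le C_\alpha\{(1+\Delta)(1+\eps_1)+\eps_2\}/\Delta^2$.
\item[b)] If $L\to\infty$ and $\eps_0,\eps_1,\eps_2\to0$, then \eqref{equiv} holds.
\end{itemize}
\end{Le}

\begin{proof}
Let $U^0(e)$ be $U(e)$ with all $\zeta_b$ set to zero, and let $\bar e=\sum_be_b/L$. Centred bilinear terms that belong to different unordered pairs of blocks are uncorrelated. Given the blocks, the second moment of $U(e)-U^0(e)$ is therefore at most $C\{\theta^\top\Lambda\theta+\tr(M\Lambda)+\sum_{b\ne b'}\tr(\Lambda_b\Lambda_{b'})\}$. Thus, for each $e$,
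\begin{equation}\label{UU}
\E(U(e)-U^0(e))^2\le C\{(1+\Delta)\eps_1+\eps_2\},\qquad
\E\big(U^0(e)-\Delta(\bar e^2-1/L)\big)^2\le2+4\Delta.
\end{equation}

a) At most a fraction $\alpha/2$ of all $e$ satisfy $1-\bar e^2<\alpha/2$. For $L\ge4/\alpha$ this follows from Markov's inequality, since $\bar e^2$ has mean $1/L$. For $L<4/\alpha$, only $e=\pm\one$ qualify, since all other $e$ have $1-\bar e^2\ge2/L$.

Put $\varrho(e)=U(e)-\Delta(\bar e^2-1/L)$. If the test does not reject, more than a fraction $\alpha/2$ of all $e$ satisfy $\varrho(e)-\varrho(\one)\ge\alpha\Delta/2$. Markov's inequality and \eqref{UU} give a).

b) Take any sequence of mean vectors and argue along subsequences. If $\Delta\to\infty$, both tests reject with probability tending to one. So assume that $\Delta$ is bounded and that the ordered eigenvalues of $M$ converge to some $\beta\in\mathcal D$. With $\xi(e)=\sum_be_b\xi_b$,
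\[
U^0(e)=\|\bar e\theta+\xi(e)\|^2-\sum_b\|\theta/L+\xi_b\|^2.
\]
The last sum equals $\tr M+o_P(1)$, because $\E(\sum_b\|\xi_b\|^2-\tr M)^2=2\eps_0$. By \eqref{UU}, for a uniformly drawn $e$,
\[
U(\one)=Q_N-\tr M+o_P(1),\qquad U(e)=\|\xi(e)\|^2-\tr M+o_P(1).
\]

Let $e'$ be an independent copy of $e$. Given $e$, $e'$ and the blocks, $\xi(e)$ and $\xi(e')$ are jointly normal. Each has covariance $M$, and their cross-covariance is $M'=\sum_be_be_b'M_b$. Here $\|M'\|\le1$ and $\E\|M'\|^2=\eps_0$. Let $\Omega$ be their joint covariance matrix. For $p\ge2$, the $p$-th conditional cumulant of $s\|\xi(e)\|^2+t\|\xi(e')\|^2$ is
\[
2^{p-1}(p-1)!\,\tr\big[\big((sI\oplus tI)\Omega\big)^p\big].
\]
It differs from its value at $M'=0$ by at most $\|M'\|$ times a constant depending on $p,s,t$. By the method of moments, $(U(e),U(e'))$ converges in law to $\Psi_\beta\otimes\Psi_\beta$.

As in \citet{Hoe}, the sign-change distribution function at any point then has mean tending to that of $\Psi_\beta$ and variance tending to zero. Its quantile of order $1-\alpha$ thus converges in probability to $z(\beta)$. Also $c^\circ-\tr M\to z(\beta)$. For each $\eps>0$, the two tests therefore agree outside the event $\{|Q_N-c^\circ|\le\eps\}$ and an event of vanishing probability. By (CW), the first event has probability at most $C\sqrt\eps$.
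\end{proof}

Put $P_j=TW_j\Sigma^{1/2}$. Then $P_jP_j^\top=C_j$ and $\|P_jP_k^\top\|^2\le\|C_j\|\,\|C_k\|$. If $i(j)\ne i(k)$, then $P_jP_k^\top=0$.

We need one moment inequality. Let $(\chi_j,\chi_j')$ be independent pairs of centred variables, with $\E\chi_j^2\chi_k'^2\le a_1$ for all $j,k$ and $|\E\chi_j\chi_j'|\le a_2$. For fixed matrices $H_j$, put $E=\sum_j\chi_jH_j$ and $E'=\sum_j\chi_j'H_j$. Then
\begin{equation}\label{four}
\E\tr(EE^\top E'E'^\top)\le a_1\Big\|\sum_jH_jH_j^\top\Big\|^2+2a_2^2\sum_{j,k}\|H_jH_k^\top\|^2.
\end{equation}
Indeed, in the fourfold expansion every term with an index that occurs only once has mean zero. The index patterns $(j,j,k,k)$, including $j=k$, give the first term. The patterns $(j,k,j,k)$ and $(j,k,k,j)$ with $j\ne k$ have traces of modulus at most $\|H_jH_k^\top\|^2$, and give the second.

\begin{proof}[Proof of Theorem \ref{root}\,a) and b)]
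Let $m_{ib}$ be the number of complete subjects of group $i$ in block $b$. Then $|m_{ib}-m_i/L|\le1$ and $m_i/(2L)\le m_{ib}\le2m_i/L$. The complete subjects contribute at most $2M/L$ to $M_b$, in the Loewner order. Any other pair of distinct subjects shares a block with probability $1/L$. Hence $\eps_0\le\eta+5/L$.

Next,
\[
\Lambda_b=\sum_i\frac1{m_{ib}}\Big(\sum_{i(j)=i}\chi_{jb}P_j\Big)\Big(\sum_{i(j)=i}\chi_{jb}P_j\Big)^\top.
\]
The complete subjects of group $i$ have the same $P_j$, and their $\chi_{jb}$ add up to $m_i/L-m_{ib}$. For incomplete $j$ put $H_j=P_j/\sqrt{m_{i(j)}}$, and let $E_b=\sum_j\chi_{jb}H_j$, summed over incomplete $j$. Separating the two kinds of subjects gives
\[
\Lambda_b\preceq4L\,E_bE_b^\top+\frac{4L}{m^2}M\preceq4L\,E_bE_b^\top+\frac4mM.
\]
Since $\sum_jH_jH_j^\top\preceq M/m$, we have $\E E_bE_b^\top\preceq M/(Lm)$. Thus $\eps_1\le8L/m$.

The square root enters through the Cauchy--Schwarz inequality:
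\[
\sum_{j,k}\|H_jH_k^\top\|^2\le\sum_i\frac1{m_i^2}\Big(\sum_{i(j)=i}\|C_j\|\Big)^2\le\gamma\eta.
\]
For $b\ne b'$ we have $\E\chi_{jb}\chi_{jb'}=-1/L^2$, $|\chi_{jb}\chi_{jb'}|\le1/L$ and $\E\chi_{jb}^2\le1/L$. So \eqref{four} applies with $a_1=a_2=L^{-2}$, and gives
\[
\E\tr(E_bE_b^\top E_{b'}E_{b'}^\top)\le\frac1{L^2m^2}+\frac{2\gamma\eta}{L^4}.
\]
Summing over the pairs of blocks, we obtain
\begin{equation}\label{epsA}
\eps_0\le\eta+5/L,\qquad\eps_1\le8L/m,\qquad\eps_2\le64L^2/m^2+32\gamma\eta.
\end{equation}
Part b) follows from Lemma~\ref{power}\,b). Since $L\le m$ and $\eta\le1$, Lemma~\ref{power}\,a) gives $1-\E\varphi_L\le C_\alpha(1+\Delta+\gamma)/\Delta^2$. This proves a) for $\Delta\ge\sqrt{1+\gamma}$. For smaller $\Delta$ the claim is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{below}]
Put $y=\sum_b(\E\|\Lambda_b\|^2)^{1/2}$. Then $\eps_1\le y$ and $\eps_2\le y^2$. By Lemma~\ref{power} it suffices to show that $\eps_0\to0$ and $y\to0$.

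a) Two distinct subjects share a block with probability at most $1/L$, so $\eps_0\le\eta+1/L$. Let $t_0=\lfloor m/L\rfloor$. For $j$ in row $t$, put $u_j=\max(t-1,t_0)$. Let $\rho_j\in\R^N$ have its first $u_j$ entries equal to $1/u_j$ and all others zero. With $H_j=\rho_j^\top\otimes P_j$ and $E_b=\sum_j\chi_{jb}H_j$, we have
\[
\Lambda_b=E_bE_b^\top,\qquad H_jH_k^\top=P_jP_k^\top/\max(u_j,u_k).
\]
Split $E_b$ into $L$ parts $E_{b,p}$ according to the position $p$ of $j$ within its row. Within one part, the $\chi_{jb}$ are independent, centred and bounded by one. Moreover, $\sum_{t\ge1}\max(t-1,t_0)^{-2}\le3/t_0$. Using $2\|C_j\|\|C_k\|\le\|C_j\|^2+\|C_k\|^2$, we get from \eqref{four} with $\chi'=\chi$ that
\[
\E\|E_{b,p}E_{b,p}^\top\|^2\le t_0^{-2}+6\eta/t_0\le7/t_0.
\]
The expression $(\E\|EE^\top\|^2)^{1/4}$ is the $L^4$ norm of the Schatten $4$-norm of $E$. The triangle inequality therefore gives $y\le L^3\sqrt{7/t_0}\le\sqrt{14L^7/m}\to0$.

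b) By Chernoff's bound, the conditioning event in scheme (C) has probability at least $1-SL\exp(-N_*/(8L))$. This eventually exceeds $1/2$, and then $\eps_0\le2(\eta+1/L)$.

Let $N_{sb}$ be the number of observations of occasion $s$ in block $b$. Let $H_b$ be the diagonal matrix with entries $h_{sb}=N_s/(LN_{sb})-1$ on occasion $s$. Then $\zeta_b=TH_b\sum_{j\in I_b}W_j(X_j-\mu)$, so $\Lambda_b\preceq TH_bVH_bT$. On the conditioning event, $|h_{sb}|\le2|LN_{sb}/N_s-1|$. The fourth central moment of the binomial law gives $\E h_{sb}^4\le CL^2/N_*^2$. Entry by entry, it follows that
\[
\E\|H_bAH_b\|^2\le CL^2\|A\|^2/N_*^2\qquad\text{for every fixed matrix }A.
\]
Let $r=\rk T$, and let $V_r$ be the part of the spectral decomposition of $V$ that belongs to $\lambda_1,\dots,\lambda_r$. Then $V\preceq V_r+\lambda_rI$ and $\lambda_r\|T\|\le\|V_r\|=\omega$. Hence $\|\Lambda_b\|\le\|H_bV_rH_b\|+\lambda_r\|H_bTH_b\|$, and $y\le CL^2\omega/N_*\to0$.
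\end{proof}

\subsection{Proofs for generic and nested patterns}

Let $\cF$ be the range of $K$, which is the span of the $w_j$.

\begin{Le}\label{generic}
Let group 1 be generic, with $n=n_1-m_1\ge m_1$ incomplete subjects, and let $J\in\{1,\dots,n\}$. There is a family $\Gamma$ with $2\le\|M_\Gamma\|^2\le3$ and $\eta_\Gamma\le J/n$ such that
\[
12\,m_1^2\,v_\Gamma(B)\ge J
\]
for every $B\in\cB$ whose matrices $B_{kl}$ have all their columns in $\cF$. In particular, no such $B$ exists if $m_1=0$.
\end{Le}

\begin{proof}
In this proof, $j$ runs over the incomplete subjects of group 1, and $\cC$ is the set of its complete subjects. Genericity has two consequences. First, every element of $\cF$ that is supported on $O_j$ is a multiple of $w_j$. Second, $w_j$ is not in the span of the other $w_k$. So there are $x_j\in\R^S$, supported on group 1, with $w_k^\top x_j=\ind\{k=j\}$ for all $k\le N$. They satisfy $\one^\top x_j=x_j^\top Kx_j=1$.

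Fix $B$ as in the lemma and fix $j$. The columns of $B_{kl}$ lie in $\cF$ and are supported on $O_k$. Hence $x_j^\top B_{kl}=0$ unless $k\in\cC\cup\{j\}$. The symmetric matrix $b_{kl}=x_j^\top B_{kl}x_j$ is thus supported on $(\cC\cup\{j\})^2$. It has trace one, row sums $x_j^\top r_k$ and total sum zero. With $\rho_j=x_j^\top r_j$, it follows that
\[
\sum_{k,l\in\cC}(1+\ind\{k=l\})\,b_{kl}=1-2\rho_j,\qquad\sum_{k\in\cC}x_j^\top r_k=-\rho_j.
\]
Put $Z=\sum_jx_jx_j^\top$ and $y=\sum_jx_j$. Since $\sum_ly^\top B_{kl}y=n\,y^\top r_k$, summing over $j$ and eliminating $\sum_j\rho_j$ yields
\[
n=\sum_{k,l\in\cC}(1+\ind\{k=l\})\langle B_{kl},Z\rangle-\frac2n\sum_{k\in\cC}\sum_{i(l)=1}\langle B_{kl},yy^\top\rangle.
\]
By the Cauchy--Schwarz inequality and $n_1\le2n$,
\begin{equation}\label{key}
1\le2m_1\frac{F_B(Z)^{1/2}}{n}+2\sqrt{\frac{2m_1}{n}}\,\frac{F_B(yy^\top)^{1/2}}{n}.
\end{equation}

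Divide the incomplete subjects as evenly as possible into $J$ classes, and let $f_j\in\R^J$ be the unit vector of the class of $j$. For $e\in\{-1,1\}^n$, consider the family whose only member is $\Gamma_e=\sum_je_jx_jf_j^\top$. It has $C_j=f_jf_j^\top$, and $C_k=0$ for all other subjects. So $\sum_k\|C_k\|^2=n$ and $n^2/J\le\|M\|^2\le2n^2/J$. The family whose only member is $y$ has $\sum_k\|C_k\|^2=n$ and $\|M\|^2=n^2$.

Let $\Gamma$ be the direct sum of the first $2^n$ families, each with weight $2^{-n}J/n^2$, and of the last one, with weight $1/n^2$. Then $2\le\|M_\Gamma\|^2\le3$ and $\eta_\Gamma\le(J+1)/(2n)\le J/n$. The average of $\Gamma_e\Gamma_e^\top$ over $e$ is $Z$. Since $F_B$ is convex,
\[
v_\Gamma(B)\ge2\{JF_B(Z)+F_B(yy^\top)\}/n^2.
\]
Inserting this in \eqref{key} gives $1\le(\sqrt2+2)\,m_1\,(v_\Gamma(B)/J)^{1/2}$, and $(\sqrt2+2)^2<12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{root}\,c)]
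Put $n=n_1-m_1$, $\bar m=\max(m_1,1)$ and $J=\lceil\bar m\sqrt n\,\rceil$. Then $J/n\to0$ and $J/\bar m^2\to\infty$. Add a ridge to the family of Lemma~\ref{generic}, so small that the resulting regular family $\Gamma'$ has $\|M\|^2\le4$ and $\eta\le2J/n$.

For each $z$ in a basis of $\cF^\perp$, add a further member whose first column is $\lambda z$ and whose other columns vanish. Call the result $\Gamma$. The new members change no $C_k$. Pairing them with the ridge shows that
\[
v_\Gamma(B)\ge v_{\Gamma'}(B)+c'\lambda^2\sum_z\sum_{k,l}\|z^\top B_{kl}\|^2
\]
for some $c'>0$ that does not depend on $\lambda$.

We claim that $\sigma_0^2\ge J/(13\bar m^2)$ for large $\lambda$. Otherwise there are $\lambda\to\infty$ and $B_\lambda\in\cB$ with $v_\Gamma(B_\lambda)<J/(13\bar m^2)$. These arrays are bounded, since $v_{\Gamma'}$ is positive definite. A limit point $B\in\cB$ has all columns in $\cF$ and satisfies $v_{\Gamma'}(B)\le J/(13\bar m^2)$. This contradicts Lemma~\ref{generic}.

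By \eqref{s01}, $\sigma_1>\sigma:=\sqrt{J/13}/\bar m-3$, and $\sigma\to\infty$. For each large $N$, apply \eqref{tv} with $\psi=\sqrt\sigma$ and a sufficiently large $\nu$. All models in the two mixtures have $\eta\le\eta_N:=3J/n$. Those in $\bar P_1$ have $\Delta\ge x_N:=\sqrt\sigma/3$. Every test satisfies $\E_{\bar P_1}\varphi\le\E_{\bar P_0}\varphi+\sigma^{-1/2}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{values}]
a) For the lower bound, choose $l$ occasions of group $i$ with counts $N_{i,1},\dots,N_{i,l}$. Their sets of subjects are strictly nested, so the corresponding principal submatrix of $K$ is invertible. Let $Z$ be its inverse, padded with zeros. Then $\tr(KZKZ^\top)=l$. For $B\in\cB$ we have $\sum_j\langle B_{jj},Z\rangle=l$, with at most $N_{i,l}$ nonzero terms. Hence $F_B(Z)\ge l^2/N_{i,l}$, and $\kappa\ge l/N_{i,l}$.

For the upper bound let $x=\max_{i,l}l/(N_{i,l}-1)$. Since $N_{i,l}\ge m+l-1$, we have $x\le1$. In group $i$, exactly $N_{i,l}-N_{i,l-1}$ subjects have the $l$-th largest set $O_j$, where $N_{i,0}=0$. Let $f_{il}$ be their common vector $w_j$ times the square root of this number. Then $K=\sum_{i,l}f_{il}f_{il}^\top$.

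Sort the subjects of group $i$ by decreasing $O_j$. For $t=2,\dots,n_i$, let $h_{it}\in\R^N$ be the normalized Helmert contrast of the first $t$ of them. Let $p_{itl}$ be the length of $[(t-2)x,(t-1)x]\cap[l-1,l]$. Then $\sum_tp_{itl}=1$, $\sum_lp_{itl}\le x$, and $p_{itl}=0$ for $t>N_{i,l}$. Consequently
\[
B_{jk}=\sum_{i,t}h_{it}(j)\,h_{it}(k)\sum_lp_{itl}\,f_{il}f_{il}^\top
\]
vanishes outside $O_j\times O_k$ and defines an element of $\cB$ with all $r_j=0$. The contrasts are orthonormal, so the Cauchy--Schwarz inequality gives
\[
F_B(Z)=\sum_{i,t}\Big(\sum_lp_{itl}f_{il}^\top Zf_{il}\Big)^2\le x\sum_{i,l}(f_{il}^\top Zf_{il})^2\le x\tr(KZKZ^\top).
\]

b) Use scheme (A) with $L=2$. Given the blocks, subject $j$ enters its $Y_b$ with a weight vector $f_j\in\R^S$ supported on $O_j$, and these vectors sum to $\one$ in each block. So $2U(\one)=Y_1^\top Y_2=A_{B'}$, where $B'_{jk}=f_jf_k^\top/2$ if $j$ and $k$ lie in different blocks, and $B'_{jk}=0$ otherwise. This array lies in $\cE$, with $\ell(B')=1$ and $K(B')=0$.

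Let $\bar B$ be its average over the random blocks. By \eqref{UU} with $\Delta=0$, \eqref{epsA} and Jensen's inequality, $v_\Gamma(\bar B)\le C(1+\gamma)v_\Gamma(B^Q)$ for every regular $\Gamma$. Since $B^Q-\bar B\in\cB$, Lemma~\ref{dual} gives $\kappa\le C(1+\gamma)$.

c) Let $i=1$ and $n=n_1-m_1$. If $n<m_1$, the claim is trivial. Otherwise we may assume $\kappa<\infty$. By \eqref{kappa}, $F_{B^*}(Z)=0$ whenever $KZ=0$, so the columns of all $B^*_{kl}$ lie in $\cF$. Lemma~\ref{generic} with $J=n$ and \eqref{vbound} give $72\,m_1^2\kappa\ge n\ge n_1/2$.

d) By Chernoff's bound, with probability tending to one, each of the $n$ subjects is observed at least once and misses at least $3n/2$ occasions. Condition on such a $\delta_j$. On the occasions that $j$ misses, reveal the other $\delta_k$ one at a time. The span of $\one$ and the vectors already revealed has dimension at most $n$, so its elements are determined by some $n$ coordinates. The next vector therefore lies in this span with probability at most $\max(p,1-p)^{n/2}$. A union bound over the at most $n^2$ pairs $(j,k)$ finishes the proof.
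\end{proof}

\end{document}
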